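# Exact Asymptotics of Variations of Random Functions with Respect to Half-Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sizes of output weights needed by one-hidden-layer perceptron networks to represent functions on the $d$-dimensional Boolean cube are studied. It is proved that for almost all functions of Euclidean norm $2^{d/2}$, and for almost all $\{-1,1\}$-valued functions, the least sum of absolute values of output weights of a signum perceptron network is
$$(c_*+o(1))\,\frac{2^{d/2}}{d^{1/4}\sqrt{\ln d}}.$$
For Heaviside perceptrons it is asymptotically twice as large. The constant $c_*$ is given by an extremal problem for characteristic functions of probability distributions and satisfies $1.63<c_*<1.76$. Earlier lower and upper bounds are both improved by unbounded factors, and the gap between them is closed.

**Keywords:** one-hidden-layer networks, variation with respect to half-spaces, highly-varying functions, Fourier spectra of perceptrons, concentration of measure.

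## 1 Introduction

Every function on a finite subset of $\mathbb R^d$ can be computed by a perceptron network with one hidden layer. The cost of doing so is often measured by the sum of absolute values of output weights, which also controls generalization [1]. The minimum of this sum is a norm, called variation with respect to the dictionary of hidden units [2, 3].

Kůrková [4, Theorem 3] proved that most functions on the Boolean cube have exponentially large variation. By her theorem, a function drawn uniformly from the sphere of radius $2^{d/2}$ has variation at least $t$ with respect to perceptrons with probability at least $1-2^{d^2}\exp(-2^d/(2t^2))$. She applied this with $t=2^{d/4}$, and the largest admissible $t$ has order $2^{d/2}/d$. Kůrková and Sanguineti extended the method to binary-valued functions, to approximation, and to product distributions [5–7].

These arguments estimate the largest correlation of a random function with one unit. Replacing the count of units by the chaining bound for VC classes [8, Chapter 8] gives $\Omega(2^{d/2}/\sqrt d)$, the best earlier lower bound known to us. In the other direction, expansion into parities gives $O(d\,2^{d/2})$ [9]. Tight or nearly tight results of a similar kind concern other regimes: ReLU networks on polynomially many almost orthogonal points [10], and half-spaces in a fixed dimension [11].

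Here we determine the variation of a random function up to a factor $1+o(1)$, with a doubly exponentially small probability of failure (Theorem 4). It is larger than the VC bound by a factor of order $d^{1/4}/\sqrt{\ln d}$. The reason is that a random function consists almost entirely of parities of about $d/2$ variables, whereas a perceptron has only a small component in their span. We find the maximal size of this component and then build networks from perceptrons which nearly attain it.

Several ideas are borrowed. The order of magnitude in Theorem 1, though not its constant, follows from Peres's theorem on noise stability [12]. Reconstruction by means of a dual activation function follows the pattern of integral representations such as Murata's [13]. The truncated second moment argument is modeled on those used for soft covering [14] and the random energy model [15].

Section 2 fixes notation and lists the results we quote. Section 3 estimates highly-varying components of perceptrons, and Section 4 constructs representations with small output weights. Section 5 contains the main theorem, its consequences, and a complement on kernel units. Section 6 is a short discussion.

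## 2 Preliminaries

An affine change of variables identifies $\{0,1\}^d$ with $X:=\{-1,1\}^d$. Let $N:=2^d$. For functions on $X$ we use the *normalized* inner product and norm
$$\langle f,g\rangle:=\frac1N\sum_{x\in X}f(x)g(x),\qquad \|f\|:=\langle f,f\rangle^{1/2}.$$
Thus the sphere considered in [4] is $\{f:\|f\|=1\}$. The parities $\chi_S(x):=\prod_{i\in S}x_i$ form an orthonormal basis. By $\Pi$ we denote the orthogonal projection onto the span of those $\chi_S$ with $\big||S|-d/2\big|\le d^{2/3}$.

The dictionaries of *signum* and *Heaviside perceptrons* are
$$P:=\{x\mapsto\operatorname{sgn}(w\cdot x+b)\mid w\in\mathbb R^d,\ b\in\mathbb R\},\qquad H:=\{(1+g)/2\mid g\in P\},$$
where $\operatorname{sgn}0:=1$. Both are finite and span all functions on $X$, and $P=-P$. For a finite dictionary $G$, the *$G$-variation* is
$$\|f\|_G:=\min\Big\{\sum_{g\in G}|c_g|\ \Big|\ f=\sum_{g\in G}c_g\,g\Big\},$$
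with $\min\emptyset=\infty$. Clearly $\|f\|_H\le2\|f\|_P$. For all functions $f,h$, and for a random unit $g_\omega\in G$ with a random coefficient $c_\omega$, the definition gives
$$|\langle f,h\rangle|\le\|f\|_G\max_{g\in G}|\langle g,h\rangle|,\qquad \|\mathbb E_\omega c_\omega g_\omega\|_G\le\mathbb E_\omega|c_\omega|.\tag{1}$$

A *standard random function* has independent values which are either all standard Gaussian or all uniform in $\{-1,1\}$. It satisfies $\Pr(\sqrt N|\langle f,u\rangle|>t\|u\|)\le2e^{-t^2/2}$. So for a fixed set of $M$ functions $u$ with $\|u\|\le s$, with probability at least $1-2e^{-d}$,
$$\sqrt N\max_u|\langle f,u\rangle|\le s\sqrt{2\ln M+2d}.\tag{2}$$

Besides Hoeffding's inequality, we use the following results. In the first two, $x$ is uniform in $X$.

- *Erdős's inequality* [16]. If $|w_i|\ge1$ for at least $k$ indices, then $\Pr(w\cdot x\in I)\le C(1+|I|)/\sqrt k$ for every interval $I$.
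- *The Berry–Esseen theorem* [17]. The distribution function of $w\cdot x$ differs from the centered normal one of the same variance by at most $C\sum|w_i|^3/(\sum w_i^2)^{3/2}$.
- *Haussler's packing bound* [18], applied to $P$, whose VC dimension is at most $d+1$. If elements of a subset of $P$ pairwise disagree on at least a fraction $\delta$ of $X$, then the subset has at most $e(d+2)(2e/\delta)^{d+1}$ elements.
- *The Lévy and Talagrand inequalities* [19]. Let $f$ be uniform on $\{\|f\|=1\}$ or on $\{-1,1\}^X$. A convex function of $f$ which is $L$-Lipschitz for the unnormalized Euclidean norm deviates from its median by more than $t$ with probability at most $4e^{-ct^2/L^2}$.

In these four statements, $c,C>0$ are absolute constants. In proofs, constants may also depend on parameters fixed independently of $d$, and $d$ is assumed to be sufficiently large.

## 3 Highly-Varying Components of Perceptrons

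In this section we estimate $\|\Pi g\|$ for $g\in P$. Let $\Phi$ be the set of characteristic functions $\varphi(t)=\mathbb E\cos(tw)$ of symmetric real random variables $w$ with $\mathbb Ew^2\le1$. Define
$$\Lambda:=\sup_{\varphi\in\Phi}\int_{\{t>0\,:\,\varphi(t)=0\}}\frac{dt}{t^2},\qquad \kappa:=\sqrt{\frac{32}{\pi^3}}\,\Lambda,\qquad c_*:=\kappa^{-1/2},\qquad V_d:=\frac{c_*\,2^{d/2}}{d^{1/4}\sqrt{\ln d}}.$$
Every $\varphi\in\Phi$ has a bounded, uniformly continuous second derivative. By Taylor's formula, $\varphi=\varphi'=\varphi''=0$ at each non-isolated zero. Isolated zeros form a countable set and do not affect the integral.

**Proposition 1.** *We have $\frac1\pi\le\Lambda\le\frac2{\sqrt3\,\pi}$. Hence $1.63<c_*<1.76$.*

**Proof.** Bohman's function [20] equals $(1-|t|/\pi)\cos t+\pi^{-1}\sin|t|$ for $|t|\le\pi$ and vanishes elsewhere. It is the normalized convolution square of the cosine restricted to $[-\pi/2,\pi/2]$, and it equals $1-t^2/2+O(|t|^3)$. So it belongs to $\Phi$, which gives the lower bound.

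Let $a>0$ be a non-isolated zero of some $\varphi\in\Phi$. Then $y=aw$ satisfies $\mathbb E\cos y=\mathbb Ey\sin y=\mathbb Ey^2\cos y=0$. We show that the even function
$$q(y):=y^2-\frac{3\pi^2}4+\pi y\sin y+\Big(\frac{5\pi}2-\frac{2y^2}\pi\Big)\cos y$$
is nonnegative. Taking expectations then gives $a^2\ge3\pi^2/4$, and the upper bound follows.

With $\gamma:=\pi-4/\pi\in(1,2)$, we have $q'(y)=G(y)\,y\sin y$, where
$$G(y):=\frac{2+\gamma}2\cot\frac y2+\frac{2-\gamma}2\tan\frac y2+\frac{2y}\pi-\frac{3\pi}{2y}.$$
Both $q$ and $G$ vanish at $\pi/2$ and at $3\pi/2$.

On $(0,\pi)$, the inequality $\csc^2(y/2)\le4/y^2+1-4/\pi^2$ gives $G'>0$. Thus $q\ge0$ on $[0,\pi]$. On $(\pi,2\pi)$, $G$ is concave and $G'(3\pi/2)=8/(3\pi)-\gamma<0$. Thus the minimum of $q$ on $[\pi,2\pi]$ is attained at $\pi$ or $3\pi/2$. Finally, for $y\ge2\pi$ we have $q(y)\ge\big(13/16-\sqrt{1/4+4/\pi^2}\big)y^2>0$. ∎

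The next lemma describes the spectrum of a perceptron by the characteristic function of the empirical distribution of its input weights.

**Lemma 1.** *Fix $\eta\in(0,1/4)$. Let $g(x)=\operatorname{sgn}(w\cdot x+b)$. Let $B$ be a set of $n$ indices, $d/2\le n\le(1-\eta)d$, such that $0<|w_i|\le1$ for $i\in B$ and $|w_i|\ge1$ for $i\notin B$. Put*
$$\varphi(t):=\frac1n\sum_{i\in B}\cos(tw_i),\qquad\sigma^2:=\frac1n\sum_{i\in B}w_i^2.$$
*Let $Ah(x)$ be the average of $h$ over the $n$ points obtained from $x$ by flipping one coordinate in $B$. Then there is $\rho\ge0$ with $\rho\sigma\le(1+o(1))/\sqrt{2\pi n}$ such that for every fixed polynomial $F$ with $F(1)=0$,*
$$\langle g,F(A)g\rangle=\frac{8\rho}\pi\int_0^\infty F(\varphi(t))\frac{dt}{t^2}+o(d^{-1/2}).$$
*The error terms are uniform in $w$, $b$ and $B$.*

**Proof.** Let $x$ be uniform in $X$ and $Y:=w\cdot x+b$. By Erdős's inequality,
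$$\Pr(Y\in I)\le C(1+|I|)/\sqrt d\quad\text{for every interval }I.\tag{3}$$
Put $p(u):=\Pr(-u\le Y<0)$, $r:=\lceil\ln d\rceil$ and $\rho:=p(r)/r$. Then $\rho=O(d^{-1/2})$. Conditioning on the coordinates outside $B$ and applying the Berry–Esseen theorem, we get $p(r)\le(r/\sqrt{2\pi}+C)/(\sigma\sqrt n)$. This is the asserted bound on $\rho\sigma$.

By linearity it suffices to treat $F(z)=1-z^m$ for a fixed $m\ge1$. Obtain $x'$ from $x$ by successively flipping independent uniform coordinates $i_1,\dots,i_m\in B$. Put $\Delta:=w\cdot(x'-x)$ and $D:=\Pr(g(x)\ne g(x'))$. Then $\langle g,F(A)g\rangle=2D$.

Let $\Delta_0:=2\sum_{j\le m}\epsilon_jw_{i_j}$, where the $\epsilon_j$ are new independent uniform signs. Put $U:=|\Delta_0|\le2m$ and $\mu:=\mathbb EU$. The identity $|y|=\frac2\pi\int_0^\infty(1-\cos ty)t^{-2}dt$ gives
$$\mu=\frac4\pi\int_0^\infty(1-\varphi(t)^m)\frac{dt}{t^2}.$$
So we have to prove that $D=\rho\mu+o(d^{-1/2})$.

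*Step 1: replacing $\Delta$ by $\Delta_0$.* The empirical distribution function of the numbers $-2w_ix_i$, $i\in B$, can jump only at $2n$ fixed points. By Hoeffding's inequality, it is uniformly within $d^{-1/4}$ of its expectation, except for a set of $x$ of probability at most $4de^{-\sqrt d}$. The uniform distance of distribution functions is subadditive under convolution. Moreover, $\Delta=-2\sum_jw_{i_j}x_{i_j}$ unless an index repeats, which has probability $O(1/d)$. Hence for non-exceptional $x$ and all intervals $I'$,
$$\Pr(\Delta\in I'\mid x)=\Pr(\Delta_0\in I')+O(d^{-1/4}).\tag{4}$$

*Step 2: approximate invariance.* Let $I$ be an interval with $|I|\le2m$. The pair $(x,x')$ is exchangeable, so
$$\Pr(Y\in I,\ \Delta<0)=\Pr(Y+\Delta\in I,\ \Delta>0),\qquad D=2\Pr(Y<0\le Y+\Delta).$$
Each of these events confines $Y$ to an interval of length at most $6m$, also when $\Delta_0$ is substituted for $\Delta$. By (3) and (4), this substitution changes each probability by $O(d^{-3/4})$. As $\Delta_0$ is symmetric and independent of $Y$, we obtain
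$$\Pr(Y+U\in I)=\Pr(Y\in I)+O(d^{-3/4}),\qquad D=\mathbb Ep(U)+O(d^{-3/4}).\tag{5}$$

*Step 3: averaging.* Let $U_1,U_2,\dots$ be copies of $U$, independent of each other and of $Y$, and let $S_j:=U_1+\dots+U_j$. Repeated use of (5) gives, for every positive integer $L$,
$$\mathbb Ep(S_L)=\sum_{j=1}^L\Pr\big(Y+S_{j-1}\in[-U_j,0)\big)=LD+O(L^2d^{-3/4}).$$
Since $\mathbb E|S_L-L\mu|\le2m\sqrt L$, it follows from (3) that
$$D=p(L\mu)/L+O\big((Ld)^{-1/2}+Ld^{-3/4}\big).$$
If $\mu\ge1/r$, take $L:=\lceil r/\mu\rceil$. Then $r/(2m)\le L\le r^2$ and $|L\mu-r|\le2m$, so (3) yields $D=\rho\mu+O((rd)^{-1/2})$. If $\mu<1/r$, take $L:=r$. Then both $D$ and $\rho\mu$ are $O((rd)^{-1/2})$. ∎

**Theorem 1.** $\displaystyle\max_{g\in P}\|\Pi g\|^2\le\frac{\kappa+o(1)}{\sqrt d}$.

**Proof.** Let $F_k(z):=(1-z^2)^k$ and $\Lambda_k:=\sup_{\varphi\in\Phi}\int_0^\infty F_k(\varphi(t))t^{-2}dt$. The sequence $\Lambda_k$ is nonincreasing, and we claim that its limit is at most $\Lambda$.

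Choose $\varphi_k\in\Phi$ within $1/k$ of the supremum. By tightness, a subsequence converges pointwise to some $\varphi\in\Phi$. Along it, $F_k(\varphi_k(t))\to0$ whenever $\varphi(t)\ne0$. Also $F_k(\varphi_k(t))\le1-\varphi_k(t)^2\le\min(1,t^2)$. The reverse Fatou lemma proves the claim.

Fix $k$ and $\eta\in(0,1/4)$. Every $g\in P$ can be written with all input weights nonzero. Let $B$ omit the $\lceil\eta d\rceil$ weights of largest absolute value. After rescaling $(w,b)$, Lemma 1 applies.

We have $A\chi_S=(1-2|S\cap B|/n)\chi_S$. If $\chi_S$ is in the range of $\Pi$, this eigenvalue has absolute value at most $(2d^{2/3}+\lceil\eta d\rceil)/n\le2\eta$. As $F_k\ge0$ on $[-1,1]$ and $\varphi(\cdot/\sigma)\in\Phi$, we get
$$(1-4\eta^2)^k\|\Pi g\|^2\le\langle g,F_k(A)g\rangle\le\frac8\pi\rho\sigma\Lambda_k+o(d^{-1/2})\le\frac{8\Lambda_k+o(1)}{\pi\sqrt{2\pi(1-\eta)d}}.$$
Multiply by $\sqrt d$ and let $d\to\infty$, then $\eta\to0$, then $k\to\infty$. ∎

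## 4 Representations with Small Output Weights

We now represent functions as averages of perceptrons whose input weights come from a distribution that nearly attains $\Lambda$. Throughout this section, $\theta\in(0,1/4)$ is fixed.

Take a nearly extremal random variable, add an independent variable uniform on a short symmetric interval, and rescale to variance one. The addition preserves all zeros of the characteristic function. In this way we obtain a symmetric distribution $\nu$ of variance one, with characteristic function $\varphi$, and a compact set $J\subset(0,\infty)$ such that $2J$ consists of non-isolated zeros of $\varphi$ and
$$\lambda:=\int_J\frac{ds}{s^2}\ge2(1-\theta)\Lambda.$$

Owing to the uniform summand, for every compact set of nonzero numbers $s$ there are $c,C>0$ such that
$$\int|\cos(su+y)|^q\,d\nu(u)\le\min\big(1-c,\ C/\sqrt q\big)\qquad(y\in\mathbb R,\ q\ge1).\tag{6}$$
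By uniform continuity of $\varphi''$, we have $\zeta(v):=\max_{s\in J}|\varphi(2s+v)|=o(v^2)$ as $v\to0$. Fix $\delta\in(0,\min J)$ so that $\varphi(v)\ge0$ and $\varphi(v)+\zeta(v)\le e^{-v^2/4}$ for $|v|\le\delta$.

Let $\omega=(w,b)$ have independent coordinates. Each $w_i$ has distribution $\nu$, and $b$ has the Fejér density, with characteristic function $\beta(v):=\max(0,1-|v|/\delta)$. Define the bounded function $\psi(y):=\int_Js^{-1}\sin(sy)\,ds$, and put
$$g_\omega(x):=\operatorname{sgn}(w\cdot x+b),\qquad\psi_\omega(x):=\psi(w\cdot x+b),$$
$$m_d:=\frac\lambda\pi\sqrt{\frac{2\pi}d},\qquad\xi_d^2:=(1+\theta)\frac\lambda2\sqrt{\frac{2\pi}d}.$$
By the choice of $\lambda$,
$$\frac{m_d^2}{\xi_d^2}\ge\frac{1-\theta}{1+\theta}\cdot\frac\kappa{\sqrt d}.\tag{7}$$

**Lemma 2.** *Uniformly in $h:X\to\mathbb R$,*

*(i) $\big\|\mathbb E_\omega\langle h,\psi_\omega\rangle g_\omega\big\|_P\ge(1-o(1))\,m_dN^{-1}\|h\|_P$;*

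*(ii) $\mathbb E_\omega\langle h,\psi_\omega\rangle^2\le C\|h\|^2/(N\sqrt d)$;*

*(iii) $\|h\|_P\le Cd^{1/4}\sqrt N\,\|h\|$.*

**Proof.** Let $x,y\in X$ differ in $k$ coordinates, and let $t>0$ and $s\in J$. Since $\beta(t+s)=0$,
$$\mathbb E_\omega\sin\big(t(w\cdot x+b)\big)\sin\big(s(w\cdot y+b)\big)=\tfrac12\beta(t-s)\varphi(t-s)^{d-k}\varphi(t+s)^k.\tag{8}$$
For $u\ne0$ we have $\operatorname{sgn}u=\frac2\pi\int_0^\infty t^{-1}\sin(tu)\,dt$, with uniformly bounded partial integrals. Hence
$$M(x,y):=\mathbb E_\omega g_\omega(x)\psi_\omega(y)=\frac1\pi\int_J\int_{-\delta}^\delta\frac{\beta(v)\varphi(v)^{d-k}\varphi(2s+v)^k}{s(s+v)}\,dv\,ds.$$
The substitution $v=u/\sqrt d$ and dominated convergence give $M(x,x)=(1+o(1))m_d$. In the same way,
$$\sum_{y\ne x}|M(x,y)|\le C\int_{-\delta}^\delta\big[(\varphi+\zeta)^d-\varphi^d\big]dv\le Cd\int_{-\delta}^\delta\zeta(v)e^{-(d-1)v^2/4}dv=o(d^{-1/2}).$$

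The entry $M(x,y)$ depends only on the coordinatewise product $xy$. So the operator
$$h\mapsto N\,\mathbb E_\omega\langle h,\psi_\omega\rangle g_\omega=\sum_yM(\cdot,y)h(y)$$
is a linear combination of sign changes of the variables, each of which preserves $P$-variation. The identity has coefficient $(1+o(1))m_d$, and the absolute values of the other coefficients sum to $o(m_d)$. This proves (i).

By (8), the symmetric matrix $\mathbb E_\omega\psi_\omega(x)\psi_\omega(y)$ has absolute row sums at most $C\int_{-\delta}^\delta(\varphi+\zeta)^ddv\le C/\sqrt d$. This bounds its operator norm and proves (ii). Finally, (iii) follows from (i), (1), (ii) and the Cauchy–Schwarz inequality. ∎

**Lemma 3.** *Let $\omega'$ be an independent copy of $\omega$. Then*

*(i) $\Pr(\|\psi_\omega\|>\xi_d)\le e^{-cd}$;*

*(ii) $\Pr\big(|\langle\psi_\omega,\psi_{\omega'}\rangle|>d^{-10}\big)\le\exp\big(-(\tfrac12-o(1))\,d\ln d\big)$.*

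**Proof.** Write $\psi(y)=\int\alpha(s)e^{isy}ds$, where $\alpha(s)=1/(2is)$ on $J\cup-J$ and $\alpha=0$ elsewhere. Then $\int|\alpha|^2=\lambda/2$, and averaging over $X$ gives
$$|\langle\psi_\omega,\psi_{\omega'}\rangle|\le\iint|\alpha(s)\alpha(t)|\prod_{j=1}^d|\cos(sw_j-tw_j')|\,ds\,dt.\tag{9}$$

(i) Applying (9) with $\omega'=\omega$ and using the Cauchy–Schwarz inequality, we get
$$\|\psi_\omega\|^2\le\frac\lambda2\int_{|v|\le2\max J}\prod_j|\cos(vw_j)|\,dv.$$
Fix $R$ with $\int_{-R}^Ru^2d\nu(u)>1/(1+\theta)$. By Hoeffding's inequality, $\sum_jw_j^21_{|w_j|\le R}\ge d/(1+\theta)$ except with exponentially small probability. Since $|\cos u|\le e^{-u^2/2}$ for $|u|\le1$, the range $|v|\le1/R$ then contributes at most $\sqrt{1+\theta}\sqrt{2\pi/d}$ to the integral. By (6), the rest of the integral has expectation at most $C(1-c)^d$. Markov's inequality completes the proof of (i).

(ii) Let $q:=d/\ln d$. By (9), Minkowski's inequality and (6),
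$$\mathbb E|\langle\psi_\omega,\psi_{\omega'}\rangle|^q\le\Big(\int|\alpha|\Big)^{2q}(C/\sqrt q)^d.$$
As $d^{10q}=e^{10d}$, Markov's inequality bounds the probability by $e^{O(d)}q^{-d/2}$. ∎

The output weights in Lemma 2 depend linearly on the represented function. For a random function, we save a factor of order $\sqrt{d\ln d}$ by replacing them with truncated Riesz products. Put
$$\tau:=(1-2\theta)\,d\ln d,\qquad T:=e^{(1+2\theta)\tau/2}=\exp\big((\tfrac12-2\theta^2)\,d\ln d\big).$$
Call $a\in\mathbb R^X$ *admissible* if $\sum_xa_x^2\le\tau$ and $\max_x|a_x|\le d/\sqrt N$. For a standard random function $f$, define
$$\ell_a:=\sum_xa_xf(x),\quad Q_a:=\prod_x\big(1+a_xf(x)\big),\quad W_a:=\frac{Q_a-Q_{-a}}2,\quad\widetilde W_a:=W_a1_{|W_a|\le T}.$$

**Lemma 4.** *Let $a,a'$ be admissible, $z:=\sum_xa_xa'_x$, and $\Gamma(a,a'):=\mathbb E(\widetilde W_a-\ell_a)(\widetilde W_{a'}-\ell_{a'})$. Uniformly in $a,a'$,*

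*(i) $\mathbb E|\widetilde W_a|\le1+o(1)$ and $|\Gamma(a,a')|\le CT$;*

*(ii) if $|z|\le1$, then $|\Gamma(a,a')|\le C\big(|z|^3+|z|d^4/N+d^6/N^2\big)$.*

**Proof.** For $p\in[1,2]$ and all real $u,u'$,
$$|1+u|^p|1+u'|\le1+pu+u'+\tfrac{p(p-1)}2u^2+puu'+C(|u|+|u'|)^3.$$
For $|u|+|u'|\le1/2$ this is Taylor's formula, and otherwise the last term dominates all others. By independence,
$$\mathbb E|Q_a|^p|Q_{a'}|\le\exp\Big(\tfrac{p(p-1)}2\tau+pz+Cd^3/\sqrt N\Big).\tag{10}$$
Taking $p=1$ and $a'=0$ gives $\mathbb E|W_a|\le1+o(1)$. Hence $\mathbb E(\widetilde W_a-\ell_a)^2\le2T\,\mathbb E|W_a|+2\tau\le CT$, and (i) follows.

For (ii), first omit the truncation. Put $c_x:=a_xa'_x$ and $y:=\sum_xc_x^2$. Then $y\le d^4/N$ and $\sum_x|c_x|^3\le d^6/N^2$. Since $\mathbb EW_a\ell_{a'}=\mathbb E\ell_a\ell_{a'}=z$,
$$\mathbb E(W_a-\ell_a)(W_{a'}-\ell_{a'})=\frac{\prod_x(1+c_x)-\prod_x(1-c_x)}2-z=e^{-y/2}\sinh z-z+O(d^6/N^2).$$
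This expression obeys the bound in (ii).

Let $W_a^*:=W_a-\widetilde W_a$. Truncation changes the last expectation by at most
$$\mathbb E|W_a^*|\big(|W_{a'}|+|\ell_{a'}|\big)+\mathbb E|W_{a'}^*|\big(|W_a|+|\ell_a|\big).$$
We have $|W_a^*|\le\frac12T^{-\theta}\big(|Q_a|^{1+\theta}+|Q_{-a}|^{1+\theta}\big)$. So (10) with $p=1+\theta$ gives
$$\mathbb E|W_a^*|\big(1+|W_{a'}|\big)\le Ce^{-\theta^2\tau/2}\le N^{-3}.$$
Moreover, $\mathbb EW_a^2\le e^\tau$ and $\Pr(|\ell_{a'}|>t)\le2e^{-t^2/(2\tau)}$. Therefore
$$\mathbb E|W_a^*||\ell_{a'}|\le N\,\mathbb E|W_a^*|+e^{\tau/2}\big(\mathbb E\,\ell_{a'}^21_{|\ell_{a'}|>N}\big)^{1/2}\le2N^{-2}.$$
By symmetry, the total change is $O(N^{-2})$. ∎

**Theorem 2.** *A standard random function $f$ satisfies $\mathbb E\|f\|_P\le(1+o(1))V_d$.*

**Proof.** Let $a(\omega):=\sqrt{\tau/N}\,\psi_\omega/\xi_d$. As $\psi$ is bounded, all its entries have absolute values at most $d/\sqrt N$. So $a(\omega)$ is admissible on the event $\Omega:=\{\|\psi_\omega\|\le\xi_d\}$. Write $\ell_\omega,\widetilde W_\omega$ for $\ell_{a(\omega)},\widetilde W_{a(\omega)}$, and decompose
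$$\mathbb E_\omega\ell_\omega g_\omega=\mathbb E_\omega1_\Omega\widetilde W_\omega g_\omega+\mathbb E_\omega1_{\Omega^c}\ell_\omega g_\omega-h,\qquad h:=\mathbb E_\omega1_\Omega(\widetilde W_\omega-\ell_\omega)g_\omega.$$
By (1) and Lemma 4(i), the first term has expected $P$-variation at most $1+o(1)$. Since $\mathbb E_f|\ell_\omega|\le d$, Lemma 3(i) bounds that of the second term by $de^{-cd}$.

For the third term, $|\langle g_\omega,g_{\omega'}\rangle|\le1$ gives
$$\mathbb E_f\|h\|^2\le\mathbb E_{\omega,\omega'}1_\Omega(\omega)1_\Omega(\omega')\,\big|\Gamma(a(\omega),a(\omega'))\big|.$$
Here $z=\tau\xi_d^{-2}\langle\psi_\omega,\psi_{\omega'}\rangle$ and $\tau\xi_d^{-2}\le d^2$. By Lemma 2(ii), $\mathbb Ez^2\le Cd^4/N$.

Pairs with $|\langle\psi_\omega,\psi_{\omega'}\rangle|\le d^{-10}$ have $|z|\le d^{-8}$. By Lemma 4(ii), they contribute $O(d^{-4}/N)$. By Lemmas 3(ii) and 4(i), the other pairs contribute at most
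$$CT\exp\big(-(\tfrac12-o(1))d\ln d\big)=\exp\big(-(2\theta^2-o(1))d\ln d\big)\le N^{-2}.$$
Thus Lemma 2(iii) gives $\mathbb E_f\|h\|_P=O(d^{-7/4})$.

Altogether, $\mathbb E_f\|\mathbb E_\omega\ell_\omega g_\omega\|_P\le1+o(1)$. Since $\ell_\omega=\sqrt{\tau N}\langle f,\psi_\omega\rangle/\xi_d$, Lemma 2(i) and (7) imply
$$\mathbb E\|f\|_P\le(1+o(1))\frac{\xi_d}{m_d}\sqrt{\frac N\tau}\le(1+o(1))\sqrt{\frac{1+\theta}{(1-\theta)(1-2\theta)}}\;V_d.$$
As $\theta$ can be arbitrarily small, the theorem follows. ∎

## 5 Sets of Functions with Almost Equal Variations

The lower bound in [4] rests on (1) with $h=f$. Taking $h=\Pi f$ instead gives a bound which matches Theorem 2.

**Theorem 3.** *With probability tending to one, a standard random function $f$ satisfies*
$$\max_{g\in P}|\langle\Pi f,g\rangle|\le\frac{1+o(1)}{V_d},\qquad\|f\|_P\ge(1-o(1))V_d,\qquad\|f\|_H\ge(2-o(1))V_d.$$

**Proof.** Let $\delta_1:=1/(\sqrt d\ln d)$ and $\delta_2:=d^{-2}$. For $j=1,2$, let $P_j$ be a maximal subset of $P$ whose elements pairwise disagree on at least a fraction $\delta_j$ of $X$. Haussler's bound, used with $\delta_1$, $\delta_2$ and $1/N$, gives
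$$\ln|P_1|\le(\tfrac12+o(1))\,d\ln d,\qquad\ln|P_2|=O(d\ln d),\qquad\ln|P|=O(d^2).$$
Every $g\in P$ can be written as $g_1+(g_2-g_1)+(g-g_2)$, where $g_j\in P_j$, $\|g_2-g_1\|^2\le4\delta_1$ and $\|g-g_2\|^2\le4\delta_2$.

Apply (2) to the images under $\Pi$ of these three families, using Theorem 1 for the first. With probability at least $1-6e^{-d}$,
$$\sqrt N\max_{g\in P}|\langle f,\Pi g\rangle|\le\sqrt{(\kappa+o(1))\sqrt d\,\ln d}+O(d^{1/4})+O(1).$$
This is the first inequality.

By Hoeffding's inequality, the kernel of $\Pi$ has dimension at most $2Ne^{-2d^{1/3}}$. Hence $\mathbb E\|f-\Pi f\|^2\to0$, and $\langle f,\Pi f\rangle\to1$ in probability. The second inequality now follows from (1). The third follows too, because $\Pi f$ is orthogonal to constants and so $\langle\Pi f,(1+g)/2\rangle=\frac12\langle\Pi f,g\rangle$. ∎

Combining the two bounds with concentration of measure gives our main result.

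**Theorem 4.** *Let $f$ be drawn uniformly either from the functions on the Boolean cube of Euclidean norm $2^{d/2}$, or from the functions with values in $\{-1,1\}$. There is an absolute constant $c>0$ such that for every $\varepsilon\in(0,1)$ and all $d\ge d_0(\varepsilon)$, with probability at least*
$$1-\exp\Big(-\frac{c\,\varepsilon^2\,2^d}{d\ln d}\Big),$$
*both $\|f\|_P$ and $\frac12\|f\|_H$ lie between*
$$(1-\varepsilon)\frac{c_*\,2^{d/2}}{d^{1/4}\sqrt{\ln d}}\qquad\text{and}\qquad(1+\varepsilon)\frac{c_*\,2^{d/2}}{d^{1/4}\sqrt{\ln d}}.$$

**Proof.** For a standard random function, the nonnegative variables $\|f\|_P/V_d$ and $\|f\|_H/(2V_d)$ have expectations at most $1+o(1)$ by Theorem 2. By Theorem 3, they are at least $1-o(1)$ with probability tending to one. So both converge to $1$ in probability.

For Gaussian $f$, the function $f/\|f\|$ is uniform on the sphere, and $\|f\|\to1$ in probability. Thus in both models of the theorem, the medians of $\|f\|_P$ and $\frac12\|f\|_H$ are $(1+o(1))V_d$.

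By Lemma 2(iii) with $\theta=1/8$, both norms are $Cd^{1/4}$-Lipschitz for the unnormalized Euclidean norm, with an absolute $C$. Apply the Lévy and Talagrand inequalities with $t=\varepsilon V_d/2$. ∎

The same quantity governs classification with a margin and approximation.

**Corollary 1.** *Let $f:X\to\{-1,1\}$ be uniformly random and let $\varepsilon\in(0,1)$ be fixed. With probability tending to one,*

*(i) $\min\{\|h\|_P\mid f(x)h(x)\ge1\text{ for all }x\}=(1+o(1))V_d$;*

*(ii) $\min\{\|h\|_P\mid\|f-h\|\le\varepsilon\}=(1-\varepsilon+o(1))V_d$.*

**Proof.** For the upper bounds, take $h=f$ and $h=(1-\varepsilon)f$.

Each value $(f-\Pi f)(x)$ has the form $\langle f,u_x\rangle$ with $\|u_x\|^2=\dim\ker\Pi\le2Ne^{-2d^{1/3}}$. By (2), $\max_x|f(x)-\Pi f(x)|\to0$ in probability. Hence $\langle h,\Pi f\rangle\ge1-o(1)$ for all $h$ in (i), and $\langle h,\Pi f\rangle\ge1-\varepsilon-o(1)$ for all $h$ in (ii). Now use (1) and Theorem 3. ∎

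The remaining part of [4, Theorem 3] concerns SVM dictionaries $F_K:=\{K(\cdot,x)\mid x\in X\}$ and yields variations of order at least $2^{d/2}/\sqrt d$. Here a standard comparison of volumes already gives the optimal order $2^d$.

**Proposition 2.** *Let $K$ be a symmetric positive semidefinite kernel on $X$ with $K(x,x)\le1$, and let $f$ be uniform on $\{\|f\|=1\}$. Then $\Pr(\|f\|_{F_K}\le t)\le(et/2^d)^{2^d}$ for all $t>0$.*

**Proof.** The set $\{h\mid\|h\|_{F_K}\le t\}$ is the image of the $l_1$-ball of radius $t$ under the matrix $K$. By Hadamard's inequality, $0\le\det K\le1$, so this set has volume at most $(2t)^N/N!$. It contains the segment from $0$ to each of its points on the sphere. The ball $\{\|h\|\le1\}$ contains $[-1,1]^X$ and thus has volume at least $2^N$. So the probability is at most $t^N/N!\le(et/N)^N$. ∎

For the identity kernel, all functions on the sphere have variation at most $2^d$. So the order in Proposition 2 cannot be improved for this class of kernels.

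## 6 Discussion

We replaced the probabilistic lower bound of [4] by an asymptotic formula. Each factor in $V_d$ has its own origin. A random function has correlation of order $2^{-d/2}$ with any fixed function of norm one. Only a component of squared norm at most about $\kappa/\sqrt d$ of a perceptron helps to represent it. These components point in $\exp((\frac12+o(1))d\ln d)$ essentially different directions. The constant $\kappa$ in Theorem 1 is optimal, since with a smaller one Theorem 3 would contradict Theorem 2.

Some questions remain open. We characterized $c_*$ exactly and located it in $(1.63,1.76)$, but did not find a closed form. In particular, we do not know whether Bohman's function is extremal, which would give $c_*=(\pi^5/32)^{1/4}$. Our formula also concerns typical functions. The largest $P$-variation of a $\{-1,1\}$-valued function lies between $(1-o(1))V_d$ and the bound $O(d^{1/4}2^{d/2})$ of Lemma 2(iii), and we give no explicit such function with variation as large as $V_d$.
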